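\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{ex}{Example}
\newtheorem{syst}{System}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\title{\LARGE\bf Undecidability of the Consensus Decision Problem\\ with an Unknown Constant Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study discrete time consensus systems that switch arbitrarily among finitely many stochastic matrices. All messages between distinct agents have the same constant delay, and each agent knows its own value immediately. We prove that the delays for which every trajectory reaches consensus form an initial segment of the nonnegative integers, so that every such system has a delay margin. Our main result is that no algorithm can decide whether this margin is infinite, even for two undirected matrices with one positive diagonal entry each. Without delay, Chevalier, Hendrickx and Jungers \cite{CHJ} showed that consensus for two undirected matrices is decidable in polynomial time.

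We also show that the problem with delay becomes polynomial when the two undirected matrices have a positive diagonal entry in the same position.

\section{Introduction}

In a consensus system, agents repeatedly replace their values by weighted averages of the values they receive. When the communication graph changes unpredictably, one often knows only a finite set $S$ of stochastic matrices that can occur. The consensus decision problem asks whether the agents reach agreement for every sequence of matrices from $S$.

The classical theory assumes that each agent always gives a positive weight to its own value. One of its main conclusions is that bounded communication delays are then harmless: they can slow convergence but cannot prevent it \cite{BT89,BHOT,CMA}. Results of this kind are also available for random switching \cite{LAJ} and in continuous time \cite{PC}. They are useful because the designer of a protocol seldom knows the delay of the network on which it will run.

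A second line of work makes no assumption on the diagonal and looks for an exact test. Building on results of Paz \cite{Paz}, Blondel and Olshevsky \cite{BO} proved that consensus without delay is decidable, and NP-hard for two matrices or for three undirected matrices. Chevalier, Hendrickx and Jungers \cite{CHJ} gave a singly exponential algorithm, and later obtained the optimal bound on the periods that must be examined \cite{CHJ2}. They also found that two undirected matrices are easy: it is enough to test $A_1$, $A_2$ and $A_1A_2$.

These algorithms handle any one given delay, since past values can be added to the state. To obtain a guarantee like the classical one, however, one must handle all delays at once. It is natural to hope for a further finiteness result, stating that only the delays below some explicit bound need to be tested.

\vspace{.5cm}

We show that there is no such result, already when all links have the same constant delay. We first prove that a set of stochastic matrices that tolerates a delay tolerates all smaller ones (Theorem \ref{t:margin}). We then prove that it is undecidable whether all delays are tolerated, even for two undirected matrices with one positive diagonal entry each (Theorem \ref{t:main}). Thus the class that is easy without delay becomes undecidable, and the first delay that destroys consensus is not bounded by any computable function of the number of agents. The two diagonal entries in our construction belong to different agents. This is necessary: if some agent has a positive diagonal entry in both undirected matrices, the problem is polynomial (Theorem \ref{t:poly}).

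Negative results are known for more general linear systems. Boundedness of matrix products is undecidable \cite{BT00}. For feedback loops with switching delays, stability is NP-hard and boundedness is undecidable \cite{JDD}. Delay-independent stability of differential systems with many delays is NP-hard \cite{TO}. These results concern systems with general real coefficients. Here the dynamics is plain averaging, the values of the positive weights play no role, and the answer depends only on two undirected graphs.

Our proofs use the avoiding sets of \cite{BO} and the observation of \cite{CHJ} that two consecutive occurrences of an undirected matrix can be cancelled. We also draw a delayed system in two dimensions, as in \cite{AGLM}, and we use standard ideas from tilings and cellular automata \cite{GK,Kari} to encode a Turing machine. The main new ingredient is a way of storing a computation in the timing of the repetitions in a switching sequence.

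\subsection{Outline}

Section \ref{s:setting} states the problem, and Section \ref{s:margin} establishes the existence of the delay margin. In Section \ref{s:height}, we represent switching between two undirected matrices by walks on the integers. Section \ref{s:construction} associates two matrices with a Turing machine. Section \ref{s:comp} proves that they fail to tolerate some delay exactly when the machine halts. Section \ref{s:poly} treats the polynomial case.

\section{Problem Setting}\label{s:setting}

Let $V$ be a set of $n$ agents and $S=\{A_1,\dots,A_m\}$ a set of $n\times n$ \emph{stochastic} matrices, that is, nonnegative matrices whose rows sum to one. For a delay $\tau\in\N=\{0,1,\dots\}$, we consider the following system.

\begin{syst}\label{sys}
$$x_i(t+1)=(A_{\sigma(t)})_{ii}\,x_i(t)+\sum_{j\ne i}(A_{\sigma(t)})_{ij}\,x_j(t-\tau),\qquad i\in V,\ t\in\N.$$
\end{syst}

We say that $S$ \emph{tolerates} $\tau$ if all the $x_i(t)$ converge to a common limit, for every switching sequence $\sigma:\N\to\{1,\dots,m\}$ and every initial history $x(-\tau),\dots,x(0)$.

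\begin{prob}[Delay-independent consensus]\label{prob}
Given a finite set $S$ of stochastic matrices with rational entries, does $S$ tolerate every $\tau\in\N$?
\end{prob}

A matrix $A_a$ is \emph{undirected} if $(A_a)_{ij}>0$ implies $(A_a)_{ji}>0$. We then denote by $G_a$ the simple graph of its positive off-diagonal entries, and we say that the edges of $G_a$ have \emph{colour} $a$. Agent $i$ has a \emph{loop} of colour $a$ if $(A_a)_{ii}>0$. Loops are not counted as edges. Throughout, $T=\tau+1$.

\section{Obstructions and the delay margin}\label{s:margin}

If an agent holds the largest value in the system, then so did all the agents that it has just listened to. The next definition records this dependence, with an index $s$ that runs backward in time.

\begin{defi}[Obstruction]
Let $\theta:\Z\to\{1,\dots,m\}$. A set $U\subseteq V\times\Z$ is \emph{closed} if, for all $(i,s)\in U$ and $j\neq i$,
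$$(A_{\theta(s)})_{ij}>0\ \Rightarrow\ (j,s+T)\in U,\qquad (A_{\theta(s)})_{ii}>0\ \Rightarrow\ (i,s+1)\in U.$$
An \emph{obstruction} is a triple $(\theta,U,W)$, periodic in $s$, in which $U$ and $W$ are disjoint nonempty closed sets.
\end{defi}

\begin{lem}[Theorem 2.2 in \cite{BO}]\label{l:BO}
A finite set of stochastic matrices fails to tolerate $\tau=0$ if and only if there is a periodic sequence $(P_s,X_s,X'_s)_{s\in\Z}$ with the following properties. Each $P_s$ belongs to the set, $X_s$ and $X'_s$ are disjoint nonempty sets of indices, and the out-neighbours of $X_s$ and $X'_s$ in the directed graph of $P_s$, loops included, lie in $X_{s+1}$ and $X'_{s+1}$ respectively.
\end{lem}

\begin{lem}\label{l:obs}
The set $S$ fails to tolerate $\tau$ if and only if there is an obstruction for $T=\tau+1$.
\begin{proof}
The vector $(x(t),\dots,x(t-\tau))$ obeys a system without delay, whose matrices are stochastic and indexed by $V\times\{0,\dots,\tau\}$. In the graph for mode $a$, the index $(i,e)$ points to $(i,e-1)$ when $e\ge1$. The index $(i,0)$ points to itself if $(A_a)_{ii}>0$, and to $(j,\tau)$ if $j\ne i$ and $(A_a)_{ij}>0$.

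We apply Lemma \ref{l:BO} to this system. A sequence $(X_s)$ gives the closed set $\{(i,s):(i,0)\in X_s\}$. Conversely, a closed set $U$ gives the sequence $X_s=\{(i,e):(i,s+e)\in U\}$. Both operations preserve periodicity and disjointness. They preserve nonemptiness because every index has an out-neighbour and $(i,e)$ leads to $(i,0)$.
\end{proof}
\end{lem}

It is convenient to write $s=c+rT$ and to call $c$ the \emph{column} and $r$ the \emph{row}. For all $c,r\in\Z$, put $\theta_c(r)=\theta(c+rT)$ and $U_c(r)=\{i:(i,c+rT)\in U\}$. With $a=\theta_c(r)$, closedness reads
\begin{align}
i\in U_c(r),\ j\ne i,\ (A_a)_{ij}>0\quad&\Rightarrow\quad j\in U_c(r+1),\label{C1}\\
i\in U_c(r),\ (A_a)_{ii}>0\quad&\Rightarrow\quad i\in U_{c+1}(r).\label{C2}
\end{align}
Edges act within a column, and loops lead to the next column. The delay appears only in the identities
\begin{equation}\label{helix}
\theta_{c+T}(r)=\theta_c(r+1),\qquad U_{c+T}(r)=U_c(r+1).
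\end{equation}
An obstruction can therefore be specified by giving columns $0,\dots,T-1$, with a common period in $r$.

\begin{thm}[Delay margin]\label{t:margin}
For every finite set $S$ of stochastic matrices, there is $\tau^*(S)\in\N\cup\{\infty\}$ such that $S$ tolerates $\tau$ if and only if $\tau<\tau^*(S)$.
\begin{proof}
Take an obstruction with $T$ columns, and insert after column $T-1$ an identical copy of it. Condition (\ref{C1}) still holds in every column. Condition (\ref{C2}) holds from the original to the copy because their sets are equal. It holds from the copy to the following column because it held from the original. We obtain an obstruction with $T+1$ columns, and Lemma \ref{l:obs} concludes the proof.
\end{proof}
\end{thm}

\begin{ex}\label{e:zero}
If some $A_a$ has a zero diagonal, then $\tau^*(S)\le1$. Indeed, for $T=2$ one can take $\theta\equiv a$, $U=V\times2\Z$ and $W=V\times(2\Z+1)$.
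\end{ex}

\section{Height representation of the columns}\label{s:height}

In this section, $S$ consists of two undirected matrices, $n\ge2$, and $G_1,G_2$ are connected. We fix a periodic $\theta$, a periodic closed set $U$, and an even common period $H$ of all the columns.

Let $\chi(\ell)=1$ for even $\ell$ and $\chi(\ell)=2$ for odd $\ell$. A \emph{height function} of column $c$ is a map $h:\Z\to\Z$ such that
$$|h(r+1)-h(r)|=1,\qquad \theta_c(r)=\chi\big(\min\{h(r),h(r+1)\}\big).$$
Thus $h$ keeps its direction when the colours alternate, and turns back when a colour is repeated. It is determined by $h(0)$, and the height functions of the column are obtained from $h$ and $1-h$ by adding even constants. Since $H$ is even, $h(r+H)-h(r)$ is an even constant. We choose a height function $h_c$ for which this constant $\Delta_c$ is nonnegative.

If $\Delta_c>0$, we say that the column \emph{drifts}, with \emph{speed} $\nu_c=\Delta_c/H$. In that case $h_c$ is unique up to an even constant. A drifting column is \emph{straight} if it has no down step, and \emph{bent} otherwise. When columns $c-1$ and $c$ both drift, the parity of $h_c(r)-h_{c-1}(r)$ does not depend on $r$. We call column $c$ \emph{reversed} if this difference is odd.

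Part (a) of the next lemma is the cancellation principle of \cite{CHJ}, applied within one column.

\begin{lem}\label{l:cancel}
\begin{enumerate}
\item[(a)] Let $r\le r'$, $h_c(r)=\ell$ and $h_c(r')=\ell+t$ with $t\ge0$. Every walk that starts in $U_c(r)$ and has edge colours $\chi(\ell),\dots,\chi(\ell+t-1)$ ends in $U_c(r')$. In particular, $U_c(r)\subseteq U_c(r')$ when $t=0$.
\item[(b)] If column $c$ does not drift, there is a row $r$ such that every walk of length two in $G_{\theta_c(r)}$ that starts in $U_c(r)$ ends in $U_c(r)$.
\item[(c)] If columns $c,\dots,c+T$ drift, one of the columns $c+1,\dots,c+T$ is reversed.
\end{enumerate}
\begin{proof}
(a) The word $\theta_c(r)\cdots\theta_c(r'-1)$ is obtained from $\chi(\ell)\cdots\chi(\ell+t-1)$ by successive insertions of $11$ and $22$. Every vertex has an edge of each colour, so a walk can follow an inserted pair by going along an edge and back. Now apply (\ref{C1}).

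(b) The function $h_c$ is not monotone, so $\theta_c(r)=\theta_c(r+1)$ for some $r$. Then $h_c(r+2)=h_c(r)=h_c(r+H)$, and (a) gives $U_c(r+2)\subseteq U_c(r+H)=U_c(r)$.

(c) By (\ref{helix}), the difference $h_{c+T}(r)-h_c(r)$ is odd.
\end{proof}
\end{lem}

Suppose that a drifting column never makes two consecutive down steps. The steps between heights $\ell-1$ and $\ell$ are then consecutive, and there are $2k(\ell)+1$ of them for some $k(\ell)\in\N$. We call these steps \emph{run} $\ell$, and we say that the column \emph{has the pattern} $k$. Conversely, any $k:\Z\to\N$ determines a sequence of heights, up to a shift of the rows. We will use two elementary facts.
\begin{itemize}
\item If $k$ is periodic with mean value $\bar k$, the speed is $1/(1+2\bar k)$.
\item If $k(\ell+1)=0$ and $d$ is the last row at height $\ell$, then the rows at height $\ell$ are exactly
\begin{equation}\label{visits}
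d-2k(\ell),\ \dots,\ d-2,\ d,
\end{equation}
and only the last of them is followed by an up step.
\end{itemize}

\section{Encoding a Turing machine}\label{s:construction}

We first describe the idea. Our graphs contain a long cycle with two loops on it. In each column, a closed set travels around this cycle, and it sends a signal to the next column whenever it passes a loop. A column can postpone a signal by making down steps, and the distances between signals encode a tape. An automaton built into the graphs imposes upper bounds on the pattern of down steps.

Upper bounds alone cannot force a computation to take place. The matching lower bound comes from Lemma \ref{l:cancel}(c). A reversed column splits every signal into a cluster, and merging the clusters requires as many down steps as the automaton allows. The upper bounds then become equalities.

\subsection{Words}

Let $M$ be a Turing machine that starts on a blank tape and never moves to the left of its initial cell. Let $\Sigma$ consist of two special letters $0$ and $-1$, a wall $\#$, the tape symbols, and the pairs formed by a state and a tape symbol, which represent heads. For $u,u'\in\Sigma^\Z$, we write $u\to u'$ in the following two cases.
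\begin{itemize}
\item The word $u$ is identically $0$. The word $u'$ consists of walls, blanks, and heads in the initial state on a blank, with a head exactly at each position that follows a wall.
\item The word $u'$ is the image of $u$ under the following cellular automaton of radius one. A cell becomes $-1$ if it contains a halted head, or if it or a neighbour contains $-1$. Elsewhere, every head makes one step of $M$, walls stay in place, and a head that tries to enter a wall disappears. The rule is completed arbitrarily on neighbourhoods that contain $0$ or conflicting heads.
\end{itemize}
A word is \emph{reachable} if it is obtained from the zero word by finitely many steps $\to$. Shifts of reachable words are reachable.

\begin{lem}\label{l:words}
If a reachable word contains $-1$, then $M$ halts. If $M$ halts, there are periodic words $u^0\to u^1\to\dots\to u^t$ with $t\ge2$, $u^0\equiv0$ and $u^{t-1}=u^t\equiv-1$.
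\begin{proof}
Until $-1$ appears, the heads are separated by walls and each performs an initial part of the computation of $M$. This proves the first statement. For the second, place the walls periodically and far enough apart. All the heads halt, and $-1$ then spreads to all cells.
\end{proof}
\end{lem}

\subsection{Models}

Fix an even $K\ge20$, large enough to identify $\Sigma$ with a subset of $\{-1,0,\dots,K/2-2\}$, the letters $0$ and $-1$ keeping their values. Put
$$p=12K,\qquad q=6K+1.$$
For $i\in\Z$, define the increasing sequence of heights
$$\ell_{4i}=4Ki,\qquad \ell_{4i+1}=4Ki+8,\qquad \ell_{4i+2}=4Ki+2K+1,\qquad \ell_{4i+3}=4Ki+2K+9.$$

\begin{defi}[Model]
A \emph{model} consists of a sequence of integers $(\xi_j)_{j\in\Z}$ and a set of \emph{moving} indices. Up to the addition of a constant to $\xi$, it has one of the following forms, where $\mu\in\{0,K/2\}$ and $u\to u'$.
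\begin{center}
\begin{tabular}{lll}
type & moving indices & $(\xi_{4i},\xi_{4i+1},\xi_{4i+2},\xi_{4i+3})$\\ \hline
reset & all & $(0,\ 0,\ 0,\ 0)$\\
even step & even & $(\mu,\ 0,\ \mu+u'_i,\ u_i)$\\
odd step & odd & $(0,\ \mu,\ u_i,\ \mu+u'_i)$
\end{tabular}
\end{center}
The \emph{pattern} $k$ of the model vanishes on each interval $(\ell_{j-1},\ell_j]$ except at one height, where it equals $K+\xi_j-\xi_{j-1}$. This height is $\ell_j$ if $j$ is moving. Otherwise it is $\ell_{j-1}+4$ for odd $j$, and $\ell_{j-1}+12$ for even $j$.
\end{defi}

Since $|\xi_j-\xi_{j-1}|\le K-1$, these values lie between $1$ and $2K-1$. Their sums telescope, so a periodic model pattern has mean value $1$. Moreover, $k(\ell_j+1)=0$ for all $j$. In the three types, the even heights at which $k>0$ are respectively
\begin{equation}\label{support}
\{0,8\}+4K\Z,\qquad\{0,4\}+4K\Z,\qquad\{8,20\}+4K\Z .
\end{equation}

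In a column with this pattern, the last row at height $\ell_j$ is, up to a common shift,
\begin{equation}\label{rows}
d_j=b_j+2\xi_j,\qquad\text{where } b_j=\ell_j+2Kj.
\end{equation}
Note that $b_0=0$, $b_1=2K+8$, $b_2=q$, $b_3=b_1+q$ and $b_{j+4}=b_j+p$. We call
\begin{equation}\label{words}
\Big(\frac{d_{4i+2}-d_{4i}-q}{2}\Big)_{i\in\Z}\qquad\text{and}\qquad\Big(\frac{d_{4i+3}-d_{4i+1}-q}{2}\Big)_{i\in\Z}
\end{equation}
the \emph{even word} and the \emph{odd word} of the column. In a reset, both are zero. In a step, the word of the non-moving indices is $u$ and that of the moving indices is $u'$.

Let $\mathcal L$ be the set of all functions $k(\cdot)$ and $k(8+\cdot)$, where $k$ is a model pattern. It is invariant under translation by $4K$. Its elements vanish outside the set of \emph{sites}
$$\Gamma=\{-8,-4,0,\dots,20\}+\{0,2K+1\}+4K\Z.$$
No two sites are consecutive, and neither $1$ nor $q+1$ is a site.

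An element of $\mathcal L$ is specified by finitely many global choices (the type, $\mu$, the shift by $0$ or $8$, and the case in the definition of $\to$) and by words $u,u'$ subject to constraints on three consecutive positions. Each of its values depends only on the height modulo $4K$, these choices and nearby letters. Storing the choices and a window of letters, we can therefore compute from $M$ a finite nondeterministic automaton with the following properties. It has a state set $Q$. At each site $\ell$ it makes a transition labelled in $\{0,\dots,2K\}$, and the available transitions depend only on $\ell$ modulo $p$. The labels of its bi-infinite paths, extended by zero, are exactly the elements of $\mathcal L$.

For $Y\subseteq Q$, $e\in\N$ and a site $\ell$, let $\delta_\ell(Y,e)$ be the set of states that can be reached from $Y$ by a transition at $\ell$ whose label is \emph{at least} $e$. If $\ell$ is not a site, let $\delta_\ell(Y,e)=Y$.

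\subsection{The two graphs}

Every vertex has a \emph{level} $\lambda\in\Z/p\Z$. The vertices of level $\lambda$ are a vertex $z_\lambda$ and the triples
$$(\lambda,Y,e),\qquad\emptyset\ne Y\subseteq Q,\quad 0\le e\le2K.$$
We write $y_\lambda=(\lambda,Q,0)$, and we interpret $(\lambda,\emptyset,0)$ as $z_\lambda$. The edges between levels $\lambda-1$ and $\lambda$ form \emph{layer} $\lambda$ and have colour $\chi(\lambda-1)$.
\begin{itemize}
\item If $\lambda$ is a site, the layer is the union, over all nonempty $Y$, of the paths
\begin{multline*}
(\lambda-1,Y,0),\ (\lambda,Y,0),\ (\lambda-1,Y,1),\ (\lambda,Y,1),\ \dots,\\
(\lambda-1,Y,2K),\ (\lambda,Y,2K),\ z_{\lambda-1},\ z_\lambda .
\end{multline*}
\item If $\lambda$ is not a site, each $(\lambda-1,Y,e)$ is joined to $(\lambda,\delta_{\lambda-1}(Y,e),0)$ and to $y_\lambda$. In addition, $z_{\lambda-1}$ is joined to every vertex of level $\lambda$.
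\end{itemize}
The only other edges are the \emph{chords}. For $0\le i\le K$, a chord of colour $\chi(\lambda-1)$ joins $z_\lambda$ to $z_{-\lambda-2i}$, provided that these vertices are distinct. Finally, we put a loop of colour $1$ at $y_0$ and a loop of colour $2$ at $y_q$. We call these two vertices the \emph{ports}.

Let $S_M=\{A_1,A_2\}$, where each row of $A_a$ gives equal weights to the edges and the possible loop of colour $a$ at that vertex. Any other positive weights would do as well. Both $(y_\lambda)$ and $(z_\lambda)$ are cycles of length $p$ with alternating colours.

\begin{lem}\label{l:connected}
The graphs $G_1$ and $G_2$ are connected and not bipartite.
\begin{proof}
Each layer is connected, and the layers of either colour cover all the vertices. Layer $\lambda$ equals layer $-\lambda-2$ or is linked to it by a chord, and the same holds for layers $-\lambda-2$ and $\lambda+2$. Both graphs are thus connected. One contains the triangle $z_0z_{-2}z_{-4}$, and the other the triangle $z_1z_{-1}z_{-3}$.
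\end{proof}
\end{lem}

The next lemma explains how the graphs check a column.

\begin{lem}\label{l:monitor}
Consider a drifting column with height function $h$, and an even integer $\omega$. Let $(R_\omega(r))_{r\in\Z}$ be the smallest family of sets that satisfies (\ref{C1}) and has $y_{h(r)-\omega}\in R_\omega(r)$ for all $r$.
\begin{enumerate}
\item[(a)] If the column has a pattern $k$ with $k(\omega+\cdot)\in\mathcal L$, then all the vertices of $R_\omega(r)$ have level $h(r)-\omega$.
\item[(b)] If no $R_\omega(r)$ contains a vertex $z_\lambda$, then the column has a pattern $k$, and $k(\omega+\cdot)\le k^*$ pointwise for some periodic $k^*\in\mathcal L$.
\end{enumerate}
\begin{proof}
Subtracting $\omega$ from $h$, we may assume $\omega=0$. The sets $R_0(r)$ consist of the positions of the walks that start on the cycle $(y_\lambda)$ at the prescribed vertex and then follow the colours of the column.

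(a) Take a path of the automaton labelled by $k$, and let $s_\ell$ be its state after all the sites up to $\ell$ have been read. We claim that at the end of run $\ell$ a walk is at a vertex $(\ell,Y,e)$ with $s_{\ell-1}\in Y$ and $e\le k(\ell)$. This holds for $y_\ell$, and every walk can be extended backward along the cycle so as to start at the end of a run.

Assume the claim for $\ell-1$. If $\ell$ is not a site, run $\ell$ is a single step. It leads to $y_\ell$ or to $(\ell,\delta_{\ell-1}(Y,e),0)$, and $s_{\ell-1}\in\delta_{\ell-1}(Y,e)$. If $\ell$ is a site, then $\ell-1$ is not, so the walk is at $(\ell-1,Y,0)$ and $s_{\ell-1}=s_{\ell-2}\in Y$. It now makes $2k(\ell)+1\le4K+1$ steps on the path associated with $Y$. It cannot reach $z_{\ell-1}$, which is at distance $4K+2$, and it ends at some $(\ell,Y,e)$ with $e\le k(\ell)$. This proves the claim. In particular, the walk never meets a vertex $z_\lambda$, so it uses no chord and its level follows $h$.

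(b) A down step from a height $\ell\notin\Gamma$ would lead from $y_\ell$ to $z_{\ell-1}$. Down steps therefore start only at sites and are never consecutive. Hence the column has a pattern $k$, which vanishes outside $\Gamma$. Moreover $k\le2K$, since otherwise a walk could follow the path associated with $Q$ up to a vertex $z_{\ell-1}$.

Put $Y_1=Q$ and $Y_{\ell+1}=\delta_\ell(Y_\ell,k(\ell))$ for $\ell\ge1$. As long as these sets are nonempty, a walk can be at $(\ell,Y_\ell,k(\ell))$ at the end of each run $\ell$. A first empty set would take it to a vertex $z_\lambda$. All the $Y_\ell$ are thus nonempty, so the automaton has arbitrarily long paths whose labels dominate $k$. Such a path repeats a state at two multiples of a common period of $k$ and of the transitions. Repeating the part in between gives $k^*$.
\end{proof}
\end{lem}

\section{Computational aspects}\label{s:comp}

We now relate the obstructions of $S_M$ to the computation of $M$. In a column with height function $h$, a vertex of level $\lambda$ is called \emph{forward} at row $r$ if $h(r)-\lambda$ is even, and \emph{backward} otherwise. On an up step, the edges available to a forward vertex lead to level $\lambda+1$. Those available to a backward vertex lead to level $\lambda-1$ or are chords. On a down step, the roles are exchanged.

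\subsection{From a halting computation to an obstruction}

\begin{prop}\label{p:complete}
If $M$ halts, then $\tau^*(S_M)<\infty$.
\begin{proof}
We construct one straight column followed by columns of models. We say that a column \emph{emits} a port at row $r$ if this port belongs to $U$ or $W$ there and its loop has the colour of that row. Condition (\ref{C2}) requires every emitted port to be in the same set in the next column.

\emph{The straight column.} Column $0$ has $h(r)=r$. For an odd $\psi$, let $X_\psi(r)$ be the set of all vertices whose level is
$$\psi-r\qquad\text{or}\qquad r-(\psi+1+2i)\ \text{ for some }0\le i\le K.$$
The vertices of the first kind are backward, and the others are forward. A chord leads from level $\psi-r$ to a level $(r+1)-(\psi+1+2i)$, so $X_\psi$ satisfies (\ref{C1}). Put $U_0=X_{-2K-1}$ and $W_0=X_7$. These sets are disjoint, because $-2K-1\not\equiv7$ and the intervals $[-2K,0]$ and $[8,2K+8]$ are disjoint modulo $p$.

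A backward port is not emitted on an up step. The emissions of column $0$ thus occur at the rows
\begin{equation}\label{cluster}
b_j-2K,\ \dots,\ b_j-2,\ b_j\qquad(j\in\Z).
\end{equation}
Here and below, index $j$ refers to $U$ if $j$ is even and to $W$ if $j$ is odd. It refers to $y_0$ if $j\equiv0,1\pmod4$ and to $y_q$ otherwise. Since $-q\equiv q-2\pmod p$, column $0$ also contains the port of index $j$, as a backward vertex of the set of index $j$, at all rows congruent modulo $p$ to
\begin{equation}\label{entry}
b_j-2K-1\quad(j\equiv0,1\bmod4),\qquad b_j-2K-3\quad(j\equiv2,3\bmod4).
\end{equation}

\emph{Columns of models.} Given a periodic model, take the column with its pattern, placed so that (\ref{rows}) holds exactly. In this column, let $U$ be the union of the $R_\omega$ with $\omega\in4K\Z$, and $W$ the union of those with $\omega\in8+4K\Z$. By Lemma \ref{l:monitor}(a), they are disjoint, and the emissions are exactly one of index $j$ at each row $d_j$. Also, the port of index $j$ belongs to the set of index $j$ at every row of height $\ell_j$.

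By (\ref{visits}), the column of a model $\xi'$ can therefore follow that of a model $\xi$ if
\begin{equation}\label{accept}
\xi'_{j-1}-K\le\xi_j\le\xi'_j\ \text{ for $j$ moving in $\xi'$},\qquad \xi_j=\xi'_j\ \text{ for the other $j$}.
\end{equation}
Similarly, by (\ref{cluster}), the reset $\xi\equiv0$ can follow column $0$.

\emph{Assembly.} Take $u^0,\dots,u^t$ from Lemma \ref{l:words}, and let $e\in\N$. Put $B_s=e+sK/2$ for $0\le s<t$ and $B_t=B_{t-1}$. We choose $e$ so that $B_t\equiv-K-1\pmod{6K}$.

After column $0$, place the resets $\xi\equiv0,\ \xi\equiv1,\dots,\xi\equiv e$. They satisfy (\ref{accept}). Then place $t$ steps. In step $s$, with $\eta\in\{0,1\}$ the parity of $s$, the indices of parity $\eta$ move to
$$\xi_{4i+\eta}=B_s,\qquad \xi_{4i+2+\eta}=B_s+u^s_i,$$
and the others keep their values. This is a model, since $u^{s-1}\to u^s$ and $B_s-B_{s-1}\in\{0,K/2\}$. The upper bound in (\ref{accept}) holds because the constant part of each moving entry increases by at least $K/2$, which exceeds any difference of letters. The lower bound holds because $\xi'_{j-1}=\xi_{j-1}\le\xi_j+K$.

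The total number of columns is $T=e+t+2$. The last column emits at the rows $b_j+2B_t$ for $j\equiv0,1$ and $b_j+2B_t-2$ for $j\equiv2,3\pmod4$. By (\ref{helix}), these ports must belong to column $0$ one row later. They do, by (\ref{entry}) and the choice of $e$. All the columns are periodic, so we have an obstruction.
\end{proof}
\end{prop}

\subsection{From an obstruction to a halting computation}

We now fix an arbitrary $T\ge1$ and an arbitrary obstruction $(\theta,U,W)$ for $S_M$. Replacing the common period $H$ by a multiple, we assume that $p$ divides $H$ and all the $\Delta_c$. Every statement about $U$ below also holds for $W$.

In a drifting column $c$, an even residue $\omega$ modulo $p$ is an \emph{offset} of $U$ if $y_{h_c(r)-\omega}\in U_c(r)$ for some $r$. It is an \emph{alarm} of $U$ if $z_{h_c(r)-\omega}\in U_c(r)$ for some $r$. In both cases the membership then holds for all $r$: for later rows by following the cycle, and for earlier rows by periodicity. In particular, $U$ and $W$ have no common offset.

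\begin{lem}\label{l:offsets}
\begin{enumerate}
\item[(a)] Every column drifts, and both $U$ and $W$ have an offset in it.
\item[(b)] If $U_c(r)$ contains a backward vertex of level $\lambda$, then $h_c(r)+\lambda+1+2i$ is an offset of $U$ for every $0\le i\le K$.
\item[(c)] In a bent column, $U$ contains no backward vertex and no vertex $z_\lambda$.
\end{enumerate}
\begin{proof}
Consider first a drifting column, with height function $h$. Of two consecutive layers, one is not at a site. Hence every vertex of level $\lambda$ is joined by a path through two layers to $y_{\lambda+2}$, and by another to $z_{\lambda-2}$. We apply Lemma \ref{l:cancel}(a) with $t=2$. A forward vertex of level $\lambda$ in $U_c(r)$ yields the offset $h(r)-\lambda$. In particular, alarms are offsets.

For a backward vertex, put $\psi=h(r)+\lambda$. We obtain $z_{\psi-h(r')}\in U_c(r')$ for one row $r'$, and thus for all. Given $i$, choose an up step from a height $\ell$ such that $z_{\psi-\ell}\ne z_{\ell-\psi-2i}$. The chord between these vertices yields the alarm $\psi+1+2i$. This proves (b) in drifting columns.

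Next, if $U$ meets column $c$, then it meets column $c+1$. If column $c$ drifts, $U$ has an offset, so it contains $y_0$ at an up step of colour $1$. If not, Lemmas \ref{l:cancel}(b) and \ref{l:connected} give a row with $U_c(r)=V$. In both cases (\ref{C2}) applies. By periodicity, $U$ and $W$ meet every column, and then every row of it. The case $U_c(r)=V$ is thus impossible, and (a) follows.

If (c) fails, then $U$ has an alarm $\omega$ in a column that makes a down step, say from height $\ell$. For at least one $i\in\{0,1\}$, there is a chord from $z_{\ell-\omega}$ to $z_{\omega-\ell-2i}$. Using it on this down step gives a backward vertex with $\psi=\omega-1-2i$. By the above, $\psi+1+2(i+1)=\omega+2$ is an alarm. By induction, all the even residues are alarms, hence offsets, of $U$. Then $W$ has no offset, contrary to (a).
\end{proof}
\end{lem}

A \emph{port height} of a column is an integer congruent modulo $p$ to $\omega$ or $\omega+q$, where $\omega$ is an offset of $U$ or of $W$. It has a well-defined \emph{label}, which consists of its port ($y_0$ if it is even, $y_q$ if it is odd) and its owner ($U$ or $W$). Each column has port heights with all four labels. The last row at a port height is called a \emph{signal}, and has the same label.

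\begin{lem}\label{l:bent}
A bent column has a pattern $k\le2K$ and a speed $1/3\le\nu<1$. Its port heights are at least $4$ apart, and $k(\ell+1)=0$ at each port height $\ell$. If $\nu=1/3$, then, after adding an even constant to the heights, $k$ is a model pattern and all the port heights are among the $\ell_j$.
\begin{proof}
By Lemmas \ref{l:offsets}(c) and \ref{l:monitor}(b), the column has a pattern $k$, and for every offset $\omega$ the function $k(\omega+\cdot)$ is dominated by a periodic element of $\mathcal L$. So $k\le2K$, the mean of $k$ is at most $1$, and $\nu\ge1/3$. Since $1$ and $q+1$ are not sites, $k(\ell+1)=0$ at port heights.

Choose $\ell$ with $k(\ell)>0$. Then $\ell-\omega\in\Gamma$ for every offset $\omega$, and all these numbers have the same parity. Any two offsets thus differ, modulo $4K$, by a multiple of $4$ in $[-28,28]$. Port heights with the same port therefore differ by a multiple of $4$. Since $q\equiv2K+1\pmod{4K}$, those with different ports are at least $2K-29\ge4$ apart.

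If $\nu=1/3$, the mean of $k$ is $1$, and each domination between periodic functions is an equality. For every offset $\omega$, the function $k(a+\cdot)$ is then a model pattern for $a=\omega$ or $a=\omega-8$. By (\ref{support}), an even $a$ with this property is unique modulo $4K$. Normalizing to $a=0$, all the offsets lie in $\{0,8\}+4K\Z$, which gives the last statement.
\end{proof}
\end{lem}

We next follow the signals from one bent column to the next. Put $\varepsilon=1$ for a signal with port $y_0$ and $\varepsilon=3$ for a signal with port $y_q$.

\begin{lem}\label{l:transport}
Reversed columns are straight, and there is a bent column. Let $c<c'$ be consecutive bent columns, with $f$ reversed columns between them. If $d$ is a signal of column $c$, then the rows
\begin{equation}\label{arrivals}
d+f\varepsilon+2i,\qquad0\le i\le fK,
\end{equation}
lie at one and the same port height of column $c'$, which has the label of $d$. If $f\ge1$, this remains true when $d$ is replaced by any element of $d+p\Z$.
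\begin{proof}
Let $d$ be a signal of any column. The step at row $d$ is an up step, whose colour is that of the loop of the port. By (\ref{C2}), this port belongs to the same owner at row $d$ of the next column.

If the next column is not reversed, the port is forward there. Row $d$ is then at a port height with the same label. If the next column is reversed, the port is backward, so that column is straight by Lemma \ref{l:offsets}(c). Let $\ell$ be its height at row $d$. Lemma \ref{l:offsets}(b) gives the port heights $\ell+1+2i$ for the port $y_0$, and $\ell+2q+1+2i\equiv\ell+3+2i\pmod p$ for the port $y_q$. Hence the rows $d+\varepsilon+2i$, $0\le i\le K$, are signals with the label of $d$.

In a straight column, every row at a port height is a signal, and the signals with a given label are invariant under translation by $p$. Iterating, we see that the rows (\ref{arrivals}) are at port heights of column $c'$ with the label of $d$, and so are their translates if $f\ge1$. Successive rows in (\ref{arrivals}) differ by $2$, whereas distinct port heights of column $c'$ differ by at least $4$. These rows are thus at the same height.

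Finally, suppose that all the columns are straight. Let $E_c$ be the set of residues modulo $p$ of the signals of column $c$ with label $(y_0,U)$. We have $E_c\supseteq E_{c-1}+\{1,3\}$ if column $c$ is reversed, and $E_c\supseteq E_{c-1}$ otherwise. The size of $E_c$ is nondecreasing and periodic in $c$, hence constant. At a reversed column, which exists by Lemma \ref{l:cancel}(c), this forces $E_{c-1}+2=E_{c-1}$. Then $U$ owns all the offsets of column $c-1$, a contradiction.
\end{proof}
\end{lem}

The row $d+3f$ belongs to (\ref{arrivals}) for both values of $\varepsilon$. We define a map $\varphi$ from the port heights of column $c$ to those of column $c'$ by
$$\varphi(h_c(d))=h_{c'}(d+3f)\qquad\text{for each signal $d$ of column $c$.}$$
It preserves labels and satisfies $\varphi(\ell+\Delta_c)=\varphi(\ell)+\Delta_{c'}$. It is also nondecreasing, because $h_{c'}$ never falls more than $1$ below an earlier value and port heights are at least $4$ apart.

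\begin{lem}\label{l:reset}
In Lemma \ref{l:transport}, if $f\ge1$, then $f=1$ and column $c'$ has speed $1/3$ and the pattern of a reset.
\begin{proof}
Take one signal of column $c$ with each of the four labels, together with their translates by $p\Z$. Each of these rows gives a port height of column $c'$ that is visited at least $fK+1$ times. By (\ref{visits}), $k\ge fK$ at this height. Different labels give different heights. So do different translates, because the visits to a port height span at most $4K<p$ rows.

In a period of $H$ rows, we have thus found $4H/p$ port heights, which account for at least $4fKH/p=fH/3$ down steps. The total number of down steps in a period is $H(1-\nu_{c'})/2\le H/3$. Hence $f=1$, $\nu_{c'}=1/3$, and $k$ vanishes outside the port heights. By Lemma \ref{l:bent}, $k$ is a model pattern that vanishes outside the $\ell_j$. Only the reset has this property.
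\end{proof}
\end{lem}

The following lemma extends this equality case to all bent columns.

\begin{lem}\label{l:rigid}
Every bent column has speed $1/3$, and therefore a model pattern. With the normalization of Lemma \ref{l:bent}, its port heights are exactly the $\ell_j$. For consecutive bent columns, there is an integer $g$ such that $\varphi(\ell_j)=\ell_{j+4g}$ for all $j$.
\begin{proof}
List the port heights owned by $U$ in a bent column $c$ in increasing order. An \emph{alternation} is an even term followed by an odd term. Let $\alpha_c$ be the number of alternations per $p$ heights. There are then $\alpha_c\nu_cH/p$ alternations per $H$ rows.

Since $\varphi$ is nondecreasing and preserves labels, the images of distinct alternations span disjoint intervals, each of which contains an alternation. Hence $\alpha_c\nu_c$ does not decrease from one bent column to the next. By (\ref{helix}), it is constant.

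We evaluate this constant at a column $c'$ as in Lemma \ref{l:reset}, which exists by Lemmas \ref{l:cancel}(c) and \ref{l:transport}. There $\nu_{c'}=1/3$, and $\alpha_{c'}\le3$ because the port heights are among the $\ell_j$. On the other hand, by Lemma \ref{l:transport}, a whole class of rows modulo $p$ lies at even port heights of $U$, and another class lies at odd ones. This gives at least $H/p$ alternations per $H$ rows. Therefore
\begin{equation}\label{rate}
\alpha_c\nu_c=1\qquad\text{in every bent column.}
\end{equation}

We claim that $\alpha_c$ is odd. Let $O$ be the set of even port heights of $U$. The odd ones form the set $O+q=O+p/2+1$. As port heights are at least $4$ apart, $O$ and $O+p/2$ are disjoint and interleave in the same way as $O$ and $O+q$. Translation by $p/2$ exchanges $O$ and $O+p/2$. Going from $\ell\in O$ to $\ell+p/2$, one thus passes from one set to the other an odd number of times. This number is half of the $2\alpha_c$ passages in a full period, which proves the claim.

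Since $1/3\le\nu_c<1$, equation (\ref{rate}) now gives $\alpha_c=3$ and $\nu_c=1/3$. The port heights are thus among the $\ell_j$, and $\alpha_c=3$ means that $U$ owns one of $\ell_{4i},\ell_{4i+1}$ for every $i$. The same holds for $W$. Adding $q$, we obtain the same conclusion for $\ell_{4i+2},\ell_{4i+3}$. So all the $\ell_j$ are port heights, and consecutive ones have different labels.

It follows that $\varphi$ is strictly increasing. Both columns have $4H/p$ port heights per period, so $\varphi$ is a bijection and acts as a translation on the indices. As it preserves ports, this translation is by a multiple of $4$.
\end{proof}
\end{lem}

\begin{prop}\label{p:sound}
If $\tau^*(S_M)<\infty$, then $M$ halts.
\begin{proof}
Take an obstruction. By Lemma \ref{l:rigid}, every bent column has an even and an odd word, given by (\ref{words}). We first show that these words are reachable. Resets occur periodically by Lemma \ref{l:reset}, and their words are zero, so we can argue by induction from a reset.

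Let $c<c'$ be consecutive bent columns, with signals $d_j$ and $d'_j$, and suppose that $c'$ is a step. Then $f=0$ by Lemma \ref{l:reset}. If $j$ is not moving in column $c'$, the height $\ell_{j+4g}$ is visited only once, so $d'_{j+4g}=d_j$. The word $u$ of the non-moving indices is thus a shift of a word of column $c$, and is reachable. The other word $u'$ satisfies $u\to u'$, so it is reachable too.

Now take consecutive bent columns $c<c'$ with $f\ge1$. Then $f=1$ and $c'$ is a reset. The $K+1$ rows (\ref{arrivals}) are therefore all the visits to their height, and
$$d'_{j+4g}=d_j+\varepsilon+2K.$$
The even word of column $c'$ is zero. Since $\varepsilon=1$ for $j=4i$ and $\varepsilon=3$ for $j=4i+2$, we get $d_{4i+2}-d_{4i}=q-2$. The even word of column $c$ is thus identically $-1$. It is reachable, so $M$ halts by Lemma \ref{l:words}.
\end{proof}
\end{prop}

\subsection{Undecidability}

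\begin{thm}\label{t:main}
Problem \ref{prob} is undecidable. More precisely, it is complete under many-one reductions for the class $\Pi^0_1$ of complements of recursively enumerable sets. This remains true for sets of two undirected stochastic matrices, each with exactly one positive diagonal entry.
\begin{proof}
For a given $\tau$, tolerance can be decided by applying the algorithm of \cite{BO} or \cite{CHJ} to the enlarged system in the proof of Lemma \ref{l:obs}. Problem \ref{prob} thus belongs to $\Pi^0_1$. The set $S_M$ is computable from $M$ and has the required form. By Propositions \ref{p:complete} and \ref{p:sound}, it tolerates every delay if and only if $M$ does not halt.
\end{proof}
\end{thm}

\begin{cor}
Consider pairs of undirected stochastic matrices with rational entries.
\begin{enumerate}
\item[(a)] No computable function of the number of agents bounds all the finite delay margins.
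\item[(b)] Every sufficient condition for delay-independent consensus that has finite, algorithmically checkable certificates misses some pair that tolerates every delay.
\end{enumerate}
\begin{proof}
A computable bound would reduce Problem \ref{prob} to finitely many delays. If every pair that tolerates all delays had a certificate, one could search in parallel for a certificate and for a delay that is not tolerated. Either would contradict Theorem \ref{t:main}.
\end{proof}
\end{cor}

\section{Two undirected matrices with a common loop}\label{s:poly}

By Example \ref{e:zero}, neither loop can be dispensed with in Theorem \ref{t:main}. We now show that the two loops cannot belong to the same agent either. In that case, the three matrices tested in \cite{CHJ} again determine the answer.

\begin{thm}\label{t:poly}
Let $S=\{A_1,A_2\}$ consist of undirected stochastic matrices, and suppose that some agent $i_0$ has a loop of each colour. If $A_1$, $A_2$ and $A_1A_2$ are irreducible, then $\tau^*(S)=\infty$. Otherwise $\tau^*(S)\le1$. In particular, Problem \ref{prob} can be decided in polynomial time for such sets.
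\begin{proof}
The case $n=1$ is trivial. If some $A_a$ is reducible, then $G_a$ is disconnected and $\tau^*(S)=0$. We thus assume that $n\ge2$ and that both graphs are connected. Write $\bar a=3-a$. Let $D$ be the directed graph on $V\times\{1,2\}$ with an arc from $(i,a)$ to $(j,\bar a)$ whenever $(A_a)_{ij}>0$, the case $i=j$ included. Every node has an incoming and an outgoing arc, so $D$ is strongly connected if and only if $A_1A_2$ is irreducible.

Suppose that $D$ is not strongly connected, and let $C$ be a strongly connected component that no arc leaves. The map $(i,a)\mapsto(i,\bar a)$ reverses all arcs, so it permutes the components. If some $(i,a)\in C$ had $(A_a)_{ii}>0$, then $C$ would meet its image and hence equal it. We would have $C=V'\times\{1,2\}$, and $V'=V$ since $G_1$ is connected, a contradiction. So there is no such node. Take $T=2$ and $\theta=\dots,1,1,2,2,1,1,2,2,\dots$. The pairs $(i,s)$ with $(i,\theta(s))\in C$ then split, according to the parity of $s$, into two disjoint nonempty periodic closed sets. Hence $\tau^*(S)\le1$.

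Suppose now that $D$ is strongly connected and that there is an obstruction for some $T$. A periodic closed set that contains $i_0$ at one time contains it at all times. One of the two sets, say $U$, therefore never contains $i_0$. If a column that meets $U$ did not drift, Lemma \ref{l:cancel}(b) and connectivity would give $U_c(r)\cup U_c(r+1)=V$. So all the columns that meet $U$ drift, and we can define
$$X=\{(i,\chi(h_c(r))):\ c,r\in\Z,\ i\in U_c(r)\}.$$
We show that no arc leaves $X$. Let $(i,a)\in X$ arise from $(c,r)$. By Lemma \ref{l:cancel}(a), we may take $r$ to be the last row at its height, so that the next step is an up step of colour $a$. Then $(j,\bar a)\in X$ for every neighbour $j$ of $i$ in $G_a$. If $i$ has a loop of colour $a$, then $i\in U_{c+1}(r)$. When column $c+1$ is reversed, this gives $(i,\bar a)\in X$. When it is not, $(i,a)$ also arises from column $c+1$, and we repeat the argument. By Lemma \ref{l:cancel}(c), we eventually meet a reversed column.

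Thus $X=V\times\{1,2\}$, which contradicts the fact that $U$ never contains $i_0$.
\end{proof}
\end{thm}

\section{Conclusion}

We have asked whether the exact tests for consensus under arbitrary switching extend to an unknown common delay. Every finite set of stochastic matrices has a delay margin, and this margin can be found when it is finite. Its finiteness is however undecidable, already for two undirected matrices. No improvement of the existing algorithms, and no family of checkable Lyapunov certificates, can therefore give an exact test for delay-independent consensus.

For two undirected matrices, the loops explain where the difficulty lies. The problem is easy if one matrix has no loop or if the two matrices have a loop in common. It is undecidable in the smallest remaining case, that of one loop in each matrix at two different agents.

Our matrices have symmetric graphs, but their weights are not symmetric. We do not know whether Problem \ref{prob} is decidable for symmetric stochastic matrices. We have also not considered the delayed version of the second problem of \cite{CHJ}, which asks for a single switching sequence that leads to consensus.

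\begin{thebibliography}{99}

\bibitem{AGLM} F. T. Arecchi, G. Giacomelli, A. Lapucci and R. Meucci. Two-dimensional representation of a delayed dynamical system. \emph{Physical Review A}, 45, 1992.

\bibitem{BT89} D. P. Bertsekas and J. N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{BHOT} V. D. Blondel, J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis. Convergence in multiagent coordination, consensus, and flocking. In \emph{Proceedings of the 44th IEEE Conference on Decision and Control}, 2005.

\bibitem{BO} V. D. Blondel and A. Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. \emph{SIAM Journal on Control and Optimization}, 52(5):2707--2726, 2014. arXiv:1202.3167.

\bibitem{BT00} V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems and Control Letters}, 41:135--140, 2000.

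\bibitem{CMA} M. Cao, A. S. Morse and B. D. O. Anderson. Reaching a consensus in a dynamically changing environment: convergence rates, measurement delays, and asynchronous events. \emph{SIAM Journal on Control and Optimization}, 47(2), 2008.

\bibitem{CHJ} P.-Y. Chevalier, J. M. Hendrickx and R. M. Jungers. Efficient algorithms for the consensus decision problem. arXiv:1409.6505, 2014.

\bibitem{CHJ2} P.-Y. Chevalier, J. M. Hendrickx and R. M. Jungers. Tight bounds for deciding convergence of consensus systems. arXiv:1601.04975, 2016.

\bibitem{GK} Yu. Sh. Gurevich and I. O. Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal}, 13, 1972.

\bibitem{JDD} R. M. Jungers, A. D'Innocenzo and M. D. Di Benedetto. Modeling, analysis and design of linear systems with switching delays. arXiv:1401.1673, 2014.

\bibitem{Kari} J. Kari. The nilpotency problem of one-dimensional cellular automata. \emph{SIAM Journal on Computing}, 21(3), 1992.

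\bibitem{LAJ} W. Lu, F. M. Atay and J. Jost. Consensus and synchronization in discrete-time networks of multi-agents with stochastically switching topologies and time delays. arXiv:0912.2425, 2009.

\bibitem{Paz} A. Paz. \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{PC} A. V. Proskurnikov and G. C. Calafiore. Delay robustness of consensus algorithms: continuous-time theory. \emph{IEEE Transactions on Automatic Control}, 68(9):5301--5316, 2023.

\bibitem{TO} O. Toker and H. \"Ozbay. Complexity issues in robust stability of linear delay-differential systems. \emph{Mathematics of Control, Signals, and Systems}, 9, 1996.

\end{thebibliography}

\end{document}
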